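\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\sm}{\setminus}
\newcommand{\prob}[1]{\textsf{#1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\hi}{\mathrm{hi}}

\title{Linear-Time Head and Tail Approximation for\\ Interval and Chordal Sparsity Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the projection onto $k$-sparse vectors whose support is independent in a given conflict graph. For every chordal graph with $n$ vertices and $m$ edges we give a $(1-\epsilon)$-head and $(1+\epsilon)$-tail approximation that runs in $\epsilon^{-O(1)}(n+m)$ time. For interval graphs with sorted endpoints the time is $\epsilon^{-O(1)}n$. This answers a question of Bruhn and Schaudt (2017) about interval graphs. In contrast, the exact problem is at least as hard as the decision version of $(\max,+)$-convolution, already for spike trains with two different refractory periods.

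For arbitrary conflict graphs we show that tail approximation reduces in linear time to a single call of a head approximation, or even of an approximation with small additive error. As an application we obtain, for every fixed dimension and precision, a linear time tail approximation for multidimensional $\Delta$-separated sparsity, with a running time that does not depend on~$\Delta$.
\end{abstract}

\section{Introduction}

Model-based compressed sensing~\cite{BCDH10} saves measurements by restricting the supports a signal may have. Its recovery algorithms project onto the admissible signals in every iteration, and so they depend on a fast projection.

A common restriction is that certain pairs of entries may not both be non-zero. In the \emph{$\Delta$-separated sparsity model} of Hegde, Duarte and Cevher~\cite{HDC09}, for instance, a neuron that has just fired cannot fire again before $\Delta$ steps have passed. In general, we record the forbidden pairs as the edges of a \emph{conflict graph} $G$ on $\{1,\ldots,n\}$. Given $x\in\mathbb R^n$ and $k$, the projection problem asks for a vector $x^*$ closest to $x$ whose support is an independent set of $G$ of size at most $k$. Refractory periods that vary with time, or pulses of different durations, lead to interval graphs. Point sources in an image lead to $\Delta$-separation in the plane.

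Hegde, Indyk and Schmidt~\cite{HIS14} showed that recovery can be based on two kinds of approximate projections. Consider an algorithm whose output $A(x)$ is the restriction of $x$ to an admissible support. It is a \emph{$(1-\epsilon)$-head approximation} if always
\[
\|A(x)\|_2^2\geq(1-\epsilon)\|x^*\|_2^2,
\]
and a \emph{$(1+\epsilon)$-tail approximation} if always
\[
\|x-A(x)\|_2^2\leq(1+\epsilon)\|x-x^*\|_2^2.
\]
Bruhn and Schaudt~\cite{BS17} achieve both guarantees for the $\Delta$-separated model in $O(\epsilon^{-2}n)$ time. They ask for a conditional lower bound on exact projection, and for fast algorithms in more general models, among which they name those given by interval graphs.

The $\Delta$-separated model itself has turned out to be easy. M\k{a}dry, Mitrovi\'c and Schmidt~\cite{MMS18} solve it exactly in nearly linear time for inputs of bounded precision. They also report a reduction to shortest $k$-link paths in Monge graphs, for which Chi and Lian~\cite{CL26} give an $O(n\log n)$ time algorithm. These methods depend on the optimum being a concave function of $k$. For interval graphs this fails. If a long interval of weight $3$ meets three disjoint intervals of weight $2$, then the optima for $k=1,2,3$ are $3,4,6$. As far as we know, no algorithm of arbitrary precision for interval graphs has improved on the $O(kn)$ time of dynamic programming; see~\cite{Ban14}.

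Our main result covers interval graphs and, more generally, all chordal graphs. Throughout, $0<\epsilon\leq1$, and $m$ is the number of edges of $G$.

\begin{theorem}\label{thm:main}
For chordal conflict graphs there is a deterministic algorithm with running time $\epsilon^{-O(1)}(n+m)$ that is a $(1-\epsilon)$-head approximation as well as a $(1+\epsilon)$-tail approximation. For interval graphs that are given by intervals with sorted endpoints it runs in $\epsilon^{-O(1)}n$ time.
\end{theorem}

The tail guarantee comes from a principle that holds for every conflict graph. Call $A$ a \emph{$\delta$-additive approximation} if always $\|A(x)\|_2^2\geq\|x^*\|_2^2-\delta\|x\|_2^2$. Every $(1-\delta)$-head approximation and every $(1+\delta)$-tail approximation has this property. It looks far weaker than a tail guarantee, since the tail of a nearly admissible signal is tiny compared to $\|x\|_2^2$. Nevertheless, it suffices.

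\begin{theorem}\label{thm:reduction}
For every conflict graph, a $(1+\epsilon)$-tail approximation can be computed in $O(n+m)$ time plus one call of an $\frac{\epsilon^2}{24}$-additive approximation for the same graph. The call uses a restriction of $x$ and a sparsity bound of at most $k$.
\end{theorem}

So, for pairwise conflicts, head approximations of arbitrary precision always yield tail approximations of arbitrary precision. The tail can even be strictly easier. Let $G_{d,\Delta}$ be the graph on the grid $\{1,\ldots,s\}^d$, with $n=s^d$, in which two points are adjacent if their Euclidean distance is less than the integer $\Delta$.

\begin{theorem}\label{thm:grid}
Let $d$ be fixed, and let $\Delta$ and $k$ be part of the input.
\begin{enumerate}[\rm(i)]
\item There is a $(1+\epsilon)$-tail approximation for $G_{d,\Delta}$ that runs in $2^{O(\epsilon^{-2d-2})}n$ time.
\item Unless $\mathrm{FPT}=\mathrm W[1]$, no $(1-\epsilon)$-head approximation for $G_{2,\Delta}$ runs in $f(\epsilon)n^{O(1)}$ time, for any computable $f$.
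\end{enumerate}
\end{theorem}

Part (ii) restates the lower bound of Marx~\cite{Marx05} for unit disks, and we include it for the contrast with (i). The NP-hardness of two-dimensional separated sparsity was shown in~\cite{MMS18}.

Finally, we give evidence that Theorem~\ref{thm:main} cannot be made exact. The problem \prob{MaxConv UpperBound} asks, for integer sequences $a,b,c$ indexed by $0,\ldots,h$, whether $a_i+b_j\leq c_{i+j}$ whenever $i+j\leq h$.

\begin{theorem}\label{thm:lower}
Set $\Delta_i=4$ if $i\equiv1\pmod4$ and $\Delta_i=2$ otherwise, and let $i<j$ be in conflict if $j-i<\Delta_i$. Then \prob{MaxConv UpperBound} with entries in $[-W,W]$ reduces in linear time to exact projection in this model, where $n=O(h)$ and the squared entries of the signal are given as integers of size $O(hW)$.
\end{theorem}

By a reduction of Cygan et al.~\cite{CMWW19}, an exact projection in $n^{1+o(1)}$ time would therefore compute $(\max,+)$-convolutions of polynomially bounded integer sequences in $h^{3/2+o(1)}$ time. We know of no such algorithm.

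\medskip
Several of our ingredients have precedents. Pferschy and Schauer~\cite{PS09} give an approximation scheme, with superlinear running time, for knapsack problems with chordal conflict graphs. A standard way to handle a budget is to enumerate the heavy elements of a solution and then to patch together two Lagrangian optima; see Berger et al.~\cite{BBGS11}. The enumeration takes $n^{O(1/\epsilon)}$ time, and our main task is to avoid it. We do so with tables that store, for each rounded value, the earliest position at which it can be reached. Tables of this kind appear in work of Compton, Mitrovi\'c and Rubinfeld~\cite{CMR} on interval scheduling.

Without the bound $k$, tail approximation is the weighted vertex cover problem. In that case the theorem of Nemhauser and Trotter~\cite{NT75} is known to turn approximation schemes for independent set into schemes for vertex cover~\cite{BHR11}, and Bhore and Chan~\cite{BC25} obtain nearly linear time versions for geometric graphs. Theorem~\ref{thm:reduction} respects the cardinality bound and solves no linear program. It uses a single greedy pass in the spirit of Bar-Yehuda and Even~\cite{BE81}, which takes over the role that strong indices play in~\cite{BS17}.

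\section{A combinatorial optimization formulation}

As in~\cite{BS17}, we replace each entry of $x$ by its square. We put $[n]=\{1,\ldots,n\}$ and $x(I)=\sum_{v\in I}x_v$.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{\prob{Conflict Sparsity}\\[4pt]
\emph{Instance}\quad A graph $G$ on $[n]$, a positive integer $k$ and weights $x\in\mathbb R^n_{\geq0}$.\\[2pt]
\emph{Task}\quad Among the independent sets $I$ with $|I|\leq k$, maximize $x(I)$.}}
\medskip

Let $\opt(U,\ell)$ be the largest weight of an independent subset of $U$ with at most $\ell$ elements. We write $\opt=\opt([n],k)$ for the optimal head and $\tau=x([n])-\opt$ for the optimal tail. The head, tail and additive guarantees allow the output to fall short of $\opt$ by $\epsilon\opt$, by $\epsilon\tau$ and by $\delta x([n])$, respectively.

We set $N=n$ if $G$ is given by intervals with sorted endpoints, and $N=n+m$ otherwise. The first two theorems rest on the following lemmas.

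\begin{lemma}\label{lem:head}
On chordal graphs, \prob{Conflict Sparsity} has a $(1-\epsilon)$-head approximation with running time $O(\epsilon^{-12}N)$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
For every instance of \prob{Conflict Sparsity} one can compute in $O(N)$ time disjoint sets $F,U\subseteq[n]$ such that
\begin{enumerate}[\rm(a)]
\item $|F|\leq k$, and no vertex of $F$ has a neighbor in $F\cup U$;
\item $x(U)\leq6\tau/\epsilon$; and
\item $x(F)+\opt(U,k-|F|)\geq\opt-\epsilon\tau$.
\end{enumerate}
For $G_{d,\Delta}$ with fixed $d$, the time is $O(n)$.
\end{lemma}

To deduce Theorem~\ref{thm:reduction}, apply Lemma~\ref{lem:kernel} with $\epsilon/2$. Set all weights outside $U$ to zero, and let $J$ be the output of the additive approximation with bound $k-|F|$. (Take $J=\emptyset$ if this bound is zero.) Then $F\cup(J\cap U)$ is feasible, and it falls short of $\opt$ by at most
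\[
\frac\epsilon2\tau+\frac{\epsilon^2}{24}\cdot\frac{12\tau}{\epsilon}=\epsilon\tau.
\]
If we use Lemma~\ref{lem:head} for the call, this gives a tail approximation for chordal graphs in $O(\epsilon^{-24}N)$ time. The heavier of its output and the output of Lemma~\ref{lem:head} on the original instance satisfies both guarantees, which proves Theorem~\ref{thm:main}.

\section{Preliminaries}

Arithmetic operations and comparisons have unit cost. We use that selection, and hence weighted selection, takes linear time~\cite{BFPRT73}.

A chordal graph has a \emph{tree model}: a rooted tree $T$ and a subtree $T_v$ for each vertex $v$, such that two vertices are adjacent precisely if their subtrees meet. A clique tree is such a model. It has at most $n$ nodes, satisfies $\sum_v|T_v|=O(n+m)$, and can be found in $O(n+m)$ time~\cite{BP93}. For an interval graph we let $T$ be the path of the sorted endpoints, rooted at one end, and we store each $T_v$ by its two ends.

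We speak of \emph{nodes} of $T$ and \emph{vertices} of $G$. We write $s\preceq t$ if $s=t$ or $s$ is a descendant of $t$. The highest node of $T_v$ is $\tp(v)$, and
\[
T[t]=\{s:s\preceq t\},\qquad V[t]=\{v:T_v\subseteq T[t]\}.
\]
A node outside a subtree $S$ whose parent lies in $S$ is an \emph{exit} of $S$. Thus $T[\tp(v)]\sm T_v$ is the disjoint union of the sets $T[c]$, where $c$ ranges over the exits of $T_v$.

\begin{lemma}\label{lem:cut}
Let the nodes of $T$ carry non-negative weights of total at most $Y$, and let $g$ be a positive integer. In linear time one can find fewer than $g$ nodes whose removal leaves only components of weight at most $Y/g$.
\end{lemma}
\begin{proof}
Proceed from the leaves to the root. Remove a node if it weighs more than $Y/g$ together with everything that is still attached below it. Distinct removals account for disjoint parts of the weight.
\end{proof}

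We need Frank's algorithm~\cite{Fra76} for maximum weight independent sets, as well as a variant of it. Both are \emph{sweeps} in the following sense. Let $p\in\mathbb R^n$, and start with node weights $y=0$. Visit the vertices $v$ in post-order of $\tp(v)$, and compute $e_v=p_v-y(T_v)$. If $e_v>0$, the sweep may \emph{accept} $v$, in which case it adds $e_v$ to the weight of the node $\tp(v)$. A sweep takes $O(N)$ time, where for intervals we maintain prefix sums of $y$.

A vertex $u$ visited before $v$ is adjacent to $v$ if and only if $\tp(u)\in T_v$. Hence, for an accepted $v$, the number $p_v$ equals $e_v$ plus the sum of $e_u$ over its earlier accepted neighbors $u$. It follows that
\begin{equation}\label{greedy}
\begin{minipage}[c]{0.85\textwidth}\em
in every set $P$ of accepted vertices we can find, in $O(N)$ time, an independent set $I$ with $p(I)\geq e(P)$.
\end{minipage}
\end{equation}
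Indeed, go through $P$ backwards and take each vertex that has no neighbor among those taken so far. Every vertex of $P\sm I$ then has a later neighbor in $I$.

\begin{lemma}[Frank~\cite{Fra76}]\label{lem:frank}
Given $p\in\mathbb R^n$, one can compute in $O(N)$ time node weights $y$ such that, for each node $t$, the maximum $p$-weight of an independent subset of $V[t]$ is $y(T[t])$. In the same time one obtains an independent set of $G$ of maximum $p$-weight on which $p$ is positive.
\end{lemma}
\begin{proof}
Accept whenever $e_v>0$. In the end $p_v\leq y(T_v)$ for all $v$. As the subtrees of an independent set are disjoint, $y(T[t])$ is an upper bound. By~\eqref{greedy}, applied to the accepted vertices of $V[t]$, the bound is attained.
\end{proof}

With a rising threshold, the sweep estimates $\opt$.

\begin{lemma}\label{lem:estimate}
In $O(N)$ time one can compute node weights $y\geq0$ whose total $Y$ satisfies $Y/2\leq\opt\leq2Y$, and such that $x_v\leq y(T_v)+Y/k$ for all $v$.
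\end{lemma}
\begin{proof}
Sweep with $p=x$, and accept $v$ if $e_v$ exceeds the current value of $y(T)/k$. This gives the bound on $x_v$, and summing it over an optimal solution gives $\opt\leq2Y$.

Let $P$ consist of the last $k$ accepted vertices, or of all accepted vertices if there are fewer. Each acceptance raises $y(T)$ to at least $1+1/k$ times its previous value, and $(1+1/k)^k\geq2$. So $e(P)\geq Y/2$, and~\eqref{greedy} yields $\opt\geq Y/2$.
\end{proof}

\section{Dynamic programming}

We first dispose of small $k$. The only difficulty is that a subtree may have many more exits than nodes.

\begin{lemma}\label{lem:small}
For every positive integer $q$, there is a $(1-1/q)$-head approximation for chordal graphs with running time $O((k^4+qk^3)N)$.
\end{lemma}
\begin{proof}
Assume $x\neq0$. Round all weights down to multiples of $\max_vx_v/(qk)$, which costs any feasible solution at most $\opt/q$. After rescaling, the values $o(t,j)=\opt(V[t],j)$ for $j\leq k$ are integers of size at most $qk^2$. We compute them exactly, from the leaves upwards.

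An independent subset of $V[t]$ contains at most one vertex $v$ with $\tp(v)=t$. Put $S=T_v$ if it does, and $S=\{t\}$ if not. Its other vertices lie in the sets $V[c]$ for the exits $c$ of $S$, and no edges run between these sets. So, for each choice of $S$, we have to distribute a budget of at most $k$ among the exits of $S$. For intervals there is at most one exit, and we are done.

In general, we bucket sort the children of each node by decreasing $o(\cdot,j)$, once for each $j\in[k]$. This takes $O(qk^3n)$ time altogether. For each $s\in S$ and $j\in[k]$, declare the first $k$ children of $s$ outside $S$ in the $j$th order to be \emph{candidates}. They are found in $O(k^2|S|)$ time.

Suppose a distribution gives budget $j\geq1$ to an exit with parent $s$ that is no candidate. At most $k-1$ other exits have a positive budget. Hence one of the $k$ candidates for $(s,j)$ is unused, and moving the budget there loses nothing. It therefore suffices to combine the tables of the candidates, in $O(k^2)$ time each. This amounts to $O(k^4|S|)$ time for $S$, and to $O(k^4N)$ in total.
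\end{proof}

\section{Head approximation}

We now prove Lemma~\ref{lem:head}. Put $q=\lceil50/\epsilon\rceil$. By Lemma~\ref{lem:small} we may assume that $k\geq q^3$, and also that $x\neq0$. Compute $y$ as in Lemma~\ref{lem:estimate}, and scale $x$ and $y$ so that $Y=1$. Then
\[
\tfrac12\leq\opt\leq2.
\]
Apply Lemma~\ref{lem:cut} to $y$ with $g=q^2$, add the root to the resulting set of nodes, and close it under lowest common ancestors. We obtain a set $M$ of at most $2q^2$ \emph{marked} nodes.

A vertex $v$ is \emph{anchored} if $T_v$ contains a marked node, and \emph{light} otherwise. An independent set has at most $2q^2$ anchored vertices, while
\begin{equation}\label{light}
x_v\leq\frac1{q^2}+\frac1k\leq\frac2{q^2}\quad\text{for every light vertex }v.
\end{equation}
For each $z\in M$ we add a dummy vertex of weight zero with subtree $\{z\}$. The dummies are anchored and do not change $\opt$.

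The light vertices are handled by Lagrangian relaxation. Let
\[
\Lambda=\Bigl\{\frac{i}{qk}:i=0,\ldots,3q\Bigr\}.
\]
For a set $R$ of light vertices and a real $b\geq0$, define
\begin{align*}
\Phi_\lambda(R)&=\max\{x(I)-\lambda|I|:I\subseteq R\text{ independent}\},\\
\psi(R,b)&=\min_{\lambda\in\Lambda}\bigl(\lambda b+\Phi_\lambda(R)\bigr).
\end{align*}
The function $\psi$ is non-negative and monotone in both arguments. Directly from the definition we get
\begin{align}
\psi(R,b)&\geq x(I)&&\text{for independent $I\subseteq R$ with $|I|\leq b$,}\label{relax}\\
\psi(R,b')&\leq\psi(R,b)+3(b'-b)/k&&\text{for $b'\geq b$.}\label{lipschitz}
\end{align}
If $R_1$ and $R_2$ are disjoint and not joined by an edge, then $\Phi_\lambda$ is additive on them, and so
\begin{equation}\label{super}
\psi(R_1\cup R_2,b_1+b_2)\geq\psi(R_1,b_1)+\psi(R_2,b_2).
\end{equation}

The algorithm first chooses the anchored vertices, judging each choice by the relaxed value of the light vertices it leaves available. It rounds only once, at the end. For a set $H$ of anchored vertices, let $L_H$ be the set of light vertices with no neighbor in $H$.

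\begin{algorithm}[ht]\caption{}\label{headalgo}
\emph{Input}\quad An instance with $k\geq q^3$, prepared as above.\\
\emph{Output}\quad An independent set of size at most $k$.
\begin{algorithmic}[1]
\State Find an independent set $H$ of anchored vertices that nearly maximizes $x(H)+\psi(L_H,k)$ (Lemma~\ref{lem:anchors}).
\State Find an independent set $K\subseteq L_H$ with $|K|\leq k$ whose weight is nearly $\psi(L_H,k)$ (Lemma~\ref{lem:round}).
\State Delete the dummies from $H\cup K$. If more than $k$ vertices remain, keep the $k$ heaviest. Return the result.
\end{algorithmic}
\end{algorithm}

We begin with the second step.

\begin{lemma}\label{lem:round}
Given a set $R$ of light vertices, one can find in $O(qN)$ time an independent set $K\subseteq R$ with $|K|\leq k$ and $x(K)\geq\psi(R,k)-10/q$.
\end{lemma}
\begin{proof}
For each $\lambda\in\Lambda$, Lemma~\ref{lem:frank} provides a set $I_\lambda\subseteq R$ that attains $\Phi_\lambda=\Phi_\lambda(R)$ and whose vertices all weigh more than $\lambda$. If $|I_0|\leq k$, return $I_0$. Otherwise, note that $|I_{3/k}|\leq k$ because $\opt\leq2$. So there are consecutive elements $\mu<\lambda$ of $\Lambda$ such that $I=I_\lambda$ and $J=I_\mu$ satisfy $|I|\leq k<|J|$.

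Put $p_v=\max(0,x_v-\lambda)$. Both $p(I)$ and $p(J)$ are at most $\Phi_\lambda$, and $\Phi_\lambda\leq x(I)\leq2$. Place weight $p_v$ on $\tp(v)$ for each $v\in I\cup J$. By Lemma~\ref{lem:cut} we can remove fewer than $q$ nodes so that the remaining components $Z_1,\ldots,Z_r$ weigh at most $4/q$ each. Let $I'$ and $J'$ arise from $I$ and $J$ by deleting the vertices whose subtree contains a removed node. By~\eqref{light}, each of the two sets loses $x$-weight at most $2/q$.

If $|J'|\leq k$, return $J'$. This is good enough, as $x(J')\geq\Phi_\mu+\mu k-2/q$.

So assume $|J'|>k$. For $0\leq i\leq r$, let $K_i$ consist of the vertices of $J'$ in $Z_1,\ldots,Z_i$ and the vertices of $I'$ in the other components. Define $K_i'$ in the same way, with $I'$ and $J'$ exchanged. Both sets are independent. With $\varphi(S)=x(S)-\mu|S|$ we have
\[
\varphi(K_i)+\varphi(K'_i)=\varphi(I')+\varphi(J')\geq\varphi(I)+\varphi(J)-4/q.
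\]
Since $J$ maximizes $\varphi$, this implies $\varphi(K_i)\geq\varphi(I)-4/q\geq\Phi_\lambda-4/q$.

Choose $i$ with $|K_i|\leq k<|K_{i+1}|$, and let $K$ be a set of exactly $k$ vertices with $K_i\cap K_{i+1}\subseteq K\subseteq K_{i+1}$. The vertices of $K_i\sm K$ all lie in $Z_{i+1}$, and $(\lambda-\mu)k=1/q$. Thus
\[
p(K)\geq p(K_i)-4/q\geq\varphi(K_i)-5/q\geq\Phi_\lambda-9/q.
\]
Every $v\in I\cup J$ satisfies $x_v\geq\mu+p_v$. We conclude that
\[
x(K)\geq\mu k+p(K)\geq\lambda k+\Phi_\lambda-10/q\geq\psi(R,k)-10/q.\qedhere
\]
\end{proof}

The first step is the core of the algorithm. Although $H$ is small, almost all vertices of $G$ may be anchored, and we cannot afford to inspect even all pairs of them.

\begin{lemma}\label{lem:anchors}
In $O(q^{10}N)$ time one can find an independent set $H$ of anchored vertices with $x(H)+\psi(L_H,k)\geq\opt-14/q$.
\end{lemma}

We need some notation. For a set $Z$ of nodes, let $L(Z)$ be the set of light vertices $u$ with $T_u\subseteq Z$. The \emph{spine} $P_z$ of a marked node $z$ is the path that leads from $z$ upwards and stops just before the next marked node. The spine of the root is the root alone. As $M$ is closed under lowest common ancestors,
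\begin{equation}\label{spine}
\text{\em if $t\in P_z$, then every marked node of $T[t]$ lies in $T[z]$.}
\end{equation}
In particular, the spines are disjoint.

Let $v$ be anchored. Then $T_v$ has a unique highest marked node $\hi(v)$, and $\tp(v)$ lies on the spine of $\hi(v)$. Let $D(v)$ be the set of marked nodes outside $T_v$ whose nearest marked proper ancestor lies in $T_v$. For $z\in D(v)$, let $c(v,z)$ be the highest node of $P_z$ outside $T_v$. The nodes $c(v,z)$ are distinct exits of $T_v$. Set
\[
Z(v)=T[\tp(v)]\sm\Bigl(T_v\cup\bigcup_{z\in D(v)}T[c(v,z)]\Bigr).
\]
This set contains no marked node. Indeed, by~\eqref{spine} a marked node of $T[\tp(v)]\sm T_v$ lies below $\hi(v)$, and on the path from $\hi(v)$ down to it the first marked node outside $T_v$ belongs to $D(v)$.

We round budgets to multiples of $\beta=k/q^3$ and weights to multiples of $\eta=1/q^3$. Let
\[
\mathcal B=\{0,\beta,2\beta,\ldots,2k\},\qquad\mathcal A=\{0,\eta,2\eta,\ldots,2\}.
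\]
We treat the marked nodes $z$ from the leaves upwards, and perform three steps for each. All budgets in these steps range over $\mathcal B$.

\begin{enumerate}
\item For each anchored $v$ with $\hi(v)=z$ and each $b$, compute
\[
f_v(b)=x_v+\max\Bigl\{\psi\bigl(L(Z(v)),b_0\bigr)+\sum_{z'\in D(v)}g_{c(v,z')}(b_{z'})\Bigr\},
\]
where the maximum is taken subject to $b_0+\sum_{z'}b_{z'}\leq b$.
\item For each $(b,a)\in\mathcal B\times\mathcal A$, consider the vertices $u$ with $\hi(u)=z$ and $f_u(b)\geq a$. If there are any, pick one for which $\tp(u)$ is lowest on $P_z$, and call $(u,b,a)$ an \emph{entry} of $z$.
\item For each $t\in P_z$ and each $b$, compute
\[
g_t(b)=\max\bigl\{a+\psi\bigl(L(T[t]\sm T[\tp(u)]),\,b-b'\bigr)\bigr\},
\]
where the maximum is over the entries $(u,b',a)$ of $z$ with $\tp(u)\preceq t$ and $b'\leq b$.
\end{enumerate}

The nodes of $D(v)$ lie strictly below $\hi(v)$, so Step~1 uses only values that are already known. All values are non-negative. The maximum in Step~3 is never over an empty set, because the dummy at $z$ forces $\tp(u)=z$ in the entry $(u,0,0)$.

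Step~2 is what saves the time. However many vertices $u$ have $\hi(u)=z$, only $O(q^6)$ of them are considered further up. The next two lemmas show that the tables neither overestimate the relaxation nor lose much.

\begin{lemma}\label{lem:sound}
For every anchored $v$ and every $b\in\mathcal B$, tracing back the computation of $f_v(b)$ yields an independent set $H\subseteq V[\tp(v)]$ of anchored vertices with
\[
f_v(b)\leq x(H)+\psi\bigl(L_H\cap V[\tp(v)],b\bigr).
\]
\end{lemma}
\begin{proof}
We use induction along the order of computation. Let $b_0$ and $b_z$, $z\in D(v)$, attain $f_v(b)$. Let $(u_z,b'_z,a_z)$ be the entry that attains $g_{c(v,z)}(b_z)$. Then $a_z\leq f_{u_z}(b'_z)$. Let $H_z$ be the set that induction provides for $u_z$ and $b'_z$, and put $H=\{v\}\cup\bigcup_zH_z$. The node sets
\begin{equation}\label{parts}
T_v,\qquad Z(v),\qquad T[c(v,z)]\sm T[\tp(u_z)],\qquad T[\tp(u_z)]\qquad(z\in D(v))
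\end{equation}
partition $T[\tp(v)]$. Hence $H$ is independent. For the same reason, the sets
\[
L(Z(v)),\qquad L\bigl(T[c(v,z)]\sm T[\tp(u_z)]\bigr),\qquad L_{H_z}\cap V[\tp(u_z)]
\]
are disjoint subsets of $L_H\cap V[\tp(v)]$ with no edges between them. Now apply~\eqref{super} to these sets, with budgets $b_0$, $b_z-b'_z$ and $b'_z$.
\end{proof}

\begin{lemma}\label{lem:complete}
There is a vertex $v$ whose subtree contains the root and for which $f_v(k+4k/q)\geq\opt-2/q$.
\end{lemma}
\begin{proof}
Extend an optimal solution by dummies to an independent set $I^*$ whose subtrees cover all marked nodes. For an anchored $v\in I^*$, let $I_v=I^*\cap V[\tp(v)]$. Let $h_v$ and $\ell_v$ be the numbers of anchored and of light vertices in $I_v$. We prove by induction that there is a multiple $b$ of $\beta$ with
\begin{equation}\label{claim}
0\leq b\leq\ell_v+(2h_v-1)\beta\quad\text{and}\quad f_v(b)\geq x(I_v)-(h_v-1)\eta.
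\end{equation}
As $\ell_v\leq k$ and $h_v\leq2q^2$, all budgets that occur are at most $k+4k/q$, which is an element of $\mathcal B$. Since $f_v$ is monotone, the lemma follows from~\eqref{claim} for the vertex of $I^*$ that covers the root.

For $z\in D(v)$, let $u_z$ be the vertex of $I^*$ that covers $z$. Its subtree avoids $T_v$ and thus lies in $T[c(v,z)]$. So $\hi(u_z)=z$ and $\tp(u_z)\preceq c(v,z)$. Consider the partition~\eqref{parts} for these vertices $u_z$. No subtree of a vertex in $I_v$ meets two of the parts, for it would then meet $T_v$ or some $T_{u_z}$ without being equal to it. Moreover, $Z(v)$ contains no marked node, and by~\eqref{spine} neither does $T[c(v,z)]\sm T[\tp(u_z)]$. Thus $I_v$ is the disjoint union of $\{v\}$, of the sets $I_{u_z}$, and of the sets
\[
J_0=I^*\cap L(Z(v)),\qquad J_z=I^*\cap L\bigl(T[c(v,z)]\sm T[\tp(u_z)]\bigr).
\]
In particular, $h_v=1+\sum_zh_{u_z}$.

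Let $b'_z$ satisfy~\eqref{claim} for $u_z$, and let $a_z$ be the largest element of $\mathcal A$ that does not exceed $f_{u_z}(b'_z)$. As $x(I_{u_z})\leq2$, we get $a_z\geq x(I_{u_z})-h_{u_z}\eta$. The vertex $u_z$ was considered in Step~2 for the pair $(b'_z,a_z)$. So $z$ has an entry $(u,b'_z,a_z)$ with $\tp(u)\preceq\tp(u_z)$, and therefore $J_z\subseteq L(T[c(v,z)]\sm T[\tp(u)])$. With $b_z=b'_z+\beta\lceil|J_z|/\beta\rceil$, inequality~\eqref{relax} gives
\[
g_{c(v,z)}(b_z)\geq a_z+x(J_z).
\]
Similarly, $\psi(L(Z(v)),b_0)\geq x(J_0)$ for $b_0=\beta\lceil|J_0|/\beta\rceil$. Put $b=b_0+\sum_zb_z$. Then
\[
b\leq\ell_v+\beta+\sum_z2h_{u_z}\beta\quad\text{and}\quad f_v(b)\geq x(I_v)-\sum_zh_{u_z}\eta,
\]
which is~\eqref{claim}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
Among the vertices whose subtree contains the root, choose one that maximizes $f_v(k+4k/q)$, and let $H$ be as in Lemma~\ref{lem:sound}. By Lemma~\ref{lem:complete} and~\eqref{lipschitz},
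\[
x(H)+\psi(L_H,k)\geq x(H)+\psi(L_H,k+4k/q)-12/q\geq\opt-14/q.
\]

We turn to the running time, and note that $|\Lambda|=O(q)$ and $|\mathcal A|,|\mathcal B|=O(q^3)$. For Step~1, apply Lemma~\ref{lem:frank} once for each $\lambda\in\Lambda$, with $p=x-\lambda$ on the light vertices and $p=0$ elsewhere. Call the result $y_\lambda$. Since $Z(v)$ is a union of sets $T[c]$ for exits $c$ of $T_v$,
\[
\Phi_\lambda(L(Z(v)))=y_\lambda(T[\tp(v)])-y_\lambda(T_v)-\sum_{z\in D(v)}y_\lambda(T[c(v,z)]).
\]
The set $D(v)$, the nodes $c(v,z)$ and this expression are found in $O(|T_v|+q^2)$ time, and in $O(q^2)$ time for intervals. Then $f_v$ results from $O(q^2)$ convolutions of tables of length $O(q^3)$. So Step~1 takes $O(q^8N)$ time in total. Step~2 takes $O(q^6n)$ time.

There are $O(q^8)$ entries altogether. For each entry $(u,b',a)$ and each $\lambda$, apply Lemma~\ref{lem:frank} with $p=x-\lambda$ on the light vertices whose subtree avoids $T[\tp(u)]$, and $p=0$ elsewhere. This gives $\Phi_\lambda(L(T[t]\sm T[\tp(u)]))$ for all $t$ at once, at a total cost of $O(q^9N)$. Each value $g_t(b)$ is then a maximum of $O(q^6)$ terms that take $O(q)$ time each. As the spines are disjoint, there are $O(q^3n)$ such values, and Step~3 takes $O(q^{10}N)$ time.
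\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:head}]
If $k<q^3$, then Lemma~\ref{lem:small} needs $O(q^{12}N)$ time. Otherwise we run Algorithm~\ref{headalgo}, in $O(q^{10}N)$ time. The set $H\cup K$ is independent, and by Lemmas~\ref{lem:round} and~\ref{lem:anchors},
\[
x(H\cup K)\geq\opt-24/q\geq(1-48/q)\opt.
\]
It has at most $k+2q^2\leq(1+2/q)k$ elements, so the last step retains at least a fraction $1-2/q$ of its weight. The output thus weighs at least $(1-50/q)\opt\geq(1-\epsilon)\opt$.
\end{proof}

\section{Tail approximation}

In this section $G$ is an arbitrary graph. The idea is that a vertex may be discarded if choosing it would put a much larger weight into the tail. To avoid counting the same weight for several vertices, we let the vertices hand out their weight explicitly.

A \emph{transfer} assigns to each ordered pair $(u,v)$ of adjacent vertices a non-negative amount that $u$ gives to $v$, such that each vertex $v$ gives at most $x_v$ and receives at most $x_v/\epsilon$. We call $v$ \emph{exhausted} if it gives exactly $x_v$, and \emph{saturated} if it receives exactly $x_v/\epsilon$. The pair $(u,v)$ is \emph{blocked} if $u$ is exhausted or $v$ is saturated.

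\begin{lemma}\label{lem:transfer}
Within the time bounds of Lemma~\ref{lem:kernel}, one can compute a transfer and a set $S$ with $x(S)\leq\tau$ such that every ordered pair of adjacent vertices is blocked or has both vertices in $S$.
\end{lemma}
\begin{proof}
In general, take $S=\emptyset$, go through the pairs once, and assign to each the largest possible amount.

For intervals, again take $S=\emptyset$, and go through the vertices in the order of their left endpoints. Keep one stack of earlier vertices that are not exhausted, and one of earlier vertices that are not saturated. A new vertex $v$ receives from the top of the first stack until it is saturated or the stack is empty. We pop a vertex when it becomes exhausted, or when its interval turns out to end before that of $v$ begins. In the latter case it has no neighbor among $v$ and the later vertices. In the same way $v$ gives to the second stack. Then $v$ is pushed onto the stacks for which it qualifies. All pairs are blocked in the end, and the time is $O(n)$.

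For $G_{d,\Delta}$, cut the grid into cubic \emph{cells} with $\lceil\Delta/d\rceil$ points per side. Each cell is a clique. Pick a heaviest point in each cell, and let $S$ consist of all other points. An independent set has at most one point in each cell, so $x(S)\leq\tau$. Each point has neighbors in at most $(2d+1)^d$ cells. Hence only $O(n)$ edges have an end outside $S$, and we can list them and treat them as in the general case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Take the transfer and the set $S$ from Lemma~\ref{lem:transfer}. Let $X$ be the set of saturated vertices. Let $K$ be the set of vertices outside $X$ that are exhausted or lie in $S$, and let $C=[n]\sm(X\cup K)$. A vertex of $C$ is neither exhausted nor in $S$, so all its neighbors are saturated. In other words, the vertices of $C$ are isolated in $G-X$.

Let $I^*$ be an optimal solution. Its vertices receive only from vertices outside $I^*$, and so they receive at most $\tau$ in total. Therefore
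\begin{equation}\label{discard}
x(I^*\cap X)\leq\epsilon\tau.
\end{equation}
The vertices outside $I^*$ receive at most $\tau/\epsilon$. The total amount given is thus at most $\tau+\tau/\epsilon$, and this bounds the weight of the exhausted vertices. Hence
\begin{equation}\label{core}
x(K)\leq2\tau+\tau/\epsilon\leq3\tau/\epsilon.
\end{equation}

Think of $C$ as ordered by decreasing weight, with ties broken by index. Let $C_1$ consist of its first $\min(k,|C|)$ vertices, and let $C_2$ be the longest final segment of $C_1$ with $x(C_2)\leq x(K)$. Both sets are found by selection, without sorting. We put
\[
F=C_1\sm C_2\quad\text{and}\quad U=K\cup C_2.
\]
Then (a) holds, and (b) follows from~\eqref{core}.

For (c), let $I$ be an optimal solution in $G-X$. By~\eqref{discard} we have $x(I)\geq\opt-\epsilon\tau$. As the vertices of $C$ are isolated in $G-X$, we may assume that $I\cap C$ is an initial segment of $C$, and thus of $C_1$. Suppose that $F\not\subseteq I$. Then $C_1\sm I$ is a final segment of $C_1$ that is longer than $C_2$, and so it weighs more than $x(K)$. But then the feasible set $C_1$ is heavier than $I$, a contradiction. Hence $F\subseteq I\subseteq F\cup U$, which proves (c).
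\end{proof}

\section{Separated sparsity in higher dimensions}

By Lemma~\ref{lem:kernel} and the argument that follows it, Theorem~\ref{thm:grid}(i) is a consequence of the next lemma. The proof starts with the shifting technique of Hochbaum and Maass~\cite{HM85}. An additive error then permits a step that a head guarantee would not: we may ignore all points that are light compared to their surroundings.

\begin{lemma}\label{lem:additive}
For fixed $d$ and $0<\delta\leq1$, there is a $\delta$-additive approximation for $G_{d,\Delta}$ with running time $2^{O(\delta^{-d-1})}n$.
\end{lemma}
\begin{proof}
Let $W$ be the total weight, and put $r=\lceil3d/\delta\rceil$. For $\nu\in\{0,\ldots,r-1\}$, consider the points that have a coordinate $i$ with $\lfloor i/\Delta\rfloor\equiv\nu\pmod r$. Each point is of this kind for at most $d$ values of $\nu$. So for some $\nu$ these points weigh at most $\delta W/3$, and we delete them. The remaining points fall into boxes of side less than $r\Delta$, with no edges between different boxes.

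Each box $Q$ can be covered by $\kappa=(dr)^d$ cubes with $\lceil\Delta/d\rceil$ points per side. These are cliques, so an independent set has at most $\kappa$ points in $Q$. From each box $Q$ delete the points of weight at most $\delta x(Q)/(3\kappa)$. This costs any independent set at most $\delta W/3$, and it leaves at most $3\kappa/\delta$ points per box. By exhaustive search we compute, for each box $Q$ and each $j\in\{0,\ldots,\kappa\}$, the largest weight $o_Q(j)$ of an independent set of at most $j$ remaining points.

It remains to share out the budget. Call a box \emph{big} if it weighs more than $\delta W/3$, and \emph{small} otherwise. There are fewer than $3/\delta$ big boxes. For each $j\leq\min(k,3\kappa/\delta)$, we distribute budget $j$ optimally among the big boxes by dynamic programming, and budget $k-j$ among the small boxes as follows.

Replace each $o_Q$ by its upper concave envelope, which is determined by its $\kappa$ non-negative increments. Order the increments of all small boxes by decreasing value, breaking ties first by box and then by position. Select the first $k-j$ of them, or all if there are fewer. This distribution is optimal for the envelopes. If the budget of a box lies strictly inside a linear piece of its envelope, then its last selected and its first unselected increment are consecutive in our order. So this happens for at most one box, and for all others the envelope agrees with $o_Q$ at the assigned budget. We leave the exceptional box empty and lose at most $\delta W/3$.

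The best result over all $j$ has weight at least $\opt-\delta W$. The exhaustive search takes $2^{O(\kappa/\delta)}$ time per box, and this dominates the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}\,{\rm(ii)}]
We follow the textbook reduction for unit disks~\cite[Chapter~14]{CFK15}. In \prob{Grid Tiling with $\leq$} we are given sets $S_{ij}\subseteq[h]^2$ for $i,j\in[\ell]$. We have to pick $(a_{ij},b_{ij})\in S_{ij}$ so that $a_{ij}\leq a_{i+1,j}$ and $b_{ij}\leq b_{i,j+1}$ throughout. This problem is W[1]-hard with parameter $\ell$; see~\cite{CFK15}.

Put $\Delta=4h^2$ and $k=\ell^2$. In the grid of side $(\ell+1)\Delta$, give weight $1$ to the points $(i\Delta+a,j\Delta+b)$ with $(a,b)\in S_{ij}$, and weight $0$ to all others. Points from the same set are adjacent. The points for $(a,b)\in S_{ij}$ and $(a',b')\in S_{i+1,j}$ are non-adjacent precisely if $a\leq a'$, because $(\Delta-1)^2+h^2<\Delta^2$. The analogous statement holds for $S_{ij}$ and $S_{i,j+1}$. Any other two points of weight $1$ have distance at least $\sqrt2(\Delta-h)>\Delta$.

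So $\opt=\ell^2$ if the instance has a solution, and $\opt\leq\ell^2-1$ otherwise. A head approximation with $\epsilon=1/(2\ell^2)$ tells the two cases apart.
\end{proof}

\section{A conditional lower bound}

With two refractory periods, a stretch of the signal can encode an arbitrary increasing function of the budget it receives. We combine three such stretches, much as Backurs, Indyk and Schmidt~\cite{BIS17} combine paths in their lower bound for tree sparsity.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=6W+1$, and define three increasing functions on $\{0,\ldots,h\}$ by
\[
f_1(i)=a_i+Di,\qquad f_2(i)=b_i+Di,\qquad f_3(i)=-c_{h-i}+Di.
\]
Let $\sigma$ be the maximum of $f_1(i_1)+f_2(i_2)+f_3(i_3)$ subject to $i_1+i_2+i_3\leq h$. By the choice of $D$, the maximum is attained only if $i_1+i_2+i_3=h$. So the answer to the instance is yes precisely if $\sigma\leq Dh$.

Split the positions into \emph{units} of four consecutive ones. The third position of each unit will have weight zero. Among the other positions, the first of a unit conflicts with the second and the fourth of the same unit, and the fourth conflicts with the first of the next unit. There are no further conflicts between them.

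Take three groups of $h$ units, with one unit of weight zero between consecutive groups. Let $B=1+\sum_{r=1}^3(f_r(h)-f_r(0))$. The $u$th unit of group $r$ gets the weights
\[
\bigl(2B,\;B,\;0,\;B+f_r(h-u+1)-f_r(h-u)\bigr).
\]
Put $k=4h$.

Consider an optimal solution that uses no position of weight zero. It weighs at least $6hB$, since taking the first position of every unit in the groups is feasible. It therefore contains, from each of these units, either the first position or both the second and the fourth. Otherwise it would weigh at most $(6h-1)B+(B-1)$. Within a group, a unit of the latter type cannot be followed by one of the former type. So in group $r$ the units of the latter type are exactly the last $i_r$, for some $i_r$.

Conversely, every choice of $i_1,i_2,i_3$ gives an independent set in this way. It has $3h+i_1+i_2+i_3$ elements and weight $6hB+\sum_r(f_r(i_r)-f_r(0))$. Hence
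\[
\opt=6hB+\sigma-\sum_rf_r(0),
\]
and $\opt$ determines the answer.
\end{proof}

\section{Future work}

The exponent of $1/\epsilon$ in Theorem~\ref{thm:main} is large, and we make no claim that the head approximation is practical as it stands. What is the right dependence on $\epsilon$ for interval graphs? A polylogarithmic one would, by Theorem~\ref{thm:lower}, solve \prob{MaxConv UpperBound} with polynomially bounded entries in nearly linear time.

Our proof of Theorem~\ref{thm:reduction} uses that every conflict involves just two entries. It would be interesting to know for which models with larger forbidden sets an additive approximation still yields a tail approximation.

\end{document}
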